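\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\cco}{\overline{co}^{\,*}}

\begin{document}
\title{Pointwise Principal Operators for Generalized Games over Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Sultana and Valecha reformulated generalized games with convex, irreflexive and mid-point continuous preferences as quasi-variational inequalities. Their norm-weak$^*$ upper semi-continuous principal operator is built from a partition of unity. We determine when such an operator can be given by a pointwise rule, which uses only the current strategy profile and its preferred set. This is possible if and only if the player's Banach space is finite dimensional. For non-satiated preferences, it is possible if and only if the space is separable. In both negative cases, every locally bounded pointwise rule produces an unsolvable variational inequality for some two-player game with a shared constraint. In infinite dimensions, with satiation allowed, even the preferred sets over a nowhere dense set of profiles do not always suffice, whereas any dense set does. The separability criterion rests on a version of the Josefson-Nissenzweig theorem for countable covers.
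\end{abstract}

\section{Introduction}\label{intro}
Generalized games go back to Arrow-Debreu \cite{debreu}, and their version with non-ordered preferences to Shafer-Sonnenschein \cite{shafer}. Suppose a player chooses a strategy $x$ in a Banach space $X$, while the rivals jointly choose $y$ in a Banach space $Y$. At the profile $z=(x,y)$, the strategies which the player strictly prefers to $x$ form a set $P(z)\subseteq X$. A feasible profile is an equilibrium if no player has a strategy that is both feasible and strictly preferred.

As there is no objective function to differentiate, the variational approach to these games starts from the normal cone $N_P(z)$ to $P(z)$ at $x$. This cone is unbounded and contains the origin. Hence, one has to extract from it a \emph{principal operator}, that is, an upper semi-continuous map with compact convex values which avoid the origin whenever $P(z)\neq\emptyset$. In finite dimensions the standard choice is
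\begin{equation}\label{classical}
F(z)=co\big(N_P(z)\cap S_X^*\big),
\end{equation}
where $S_X^*$ is the dual unit sphere (see \cite{ausseldutta,cotrina,donato,shivani1}). This formula is \emph{pointwise}: it needs no preferred set other than $P(z)$.

For quasiconvex functions on Banach spaces, Aussel-Hadjisavvas \cite{ausselhadj} obtained suitable sub-maps on small neighbourhoods, and Castellani-Giuli \cite{giuli} glued such sub-maps by a partition of unity. Sultana-Valecha \cite[Proposition 4.4]{source} carried this construction over to mid-point continuous preference maps and deduced the existence of equilibria. They noted in \cite[Remark 4.1]{source} that (\ref{classical}) loses its properties in infinite dimensions, where the sphere is not weak$^*$ compact. This observation concerns one formula. It leaves open whether their operator, which depends on global choices made separately for each $P$, can be replaced by some other pointwise formula.

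Our aim is to settle this question for convex valued, irreflexive and mid-point continuous preference maps. We allow arbitrary rules $P\mapsto F_P$ and prove the following.
\begin{itemize}
\item[-] A pointwise rule giving principal operators for all such maps exists if and only if $X$ is finite dimensional. The answer is the same if each value $F_P(z)$ may use $P$ on a nowhere dense set chosen according to $P$ and $z$ (Theorem \ref{thm_finite}). This is sharp, since any dense set suffices in every Banach space (Proposition \ref{dense_rule}).
\item[-] For the maps with non-empty values, such a pointwise rule exists if and only if $X$ is separable (Theorem \ref{thm_separable}). Thus there is an explicit formula in $L^p[0,1]$ for $1\leq p<\infty$, and none in $L^\infty[0,1]$.
\item[-] In both negative cases, every locally bounded pointwise rule fails in a two-player game whose objective functions are continuous and linear in the players' own variables, and whose shared constraint set is a triangle. The game has equilibria, but its variational inequality has no solution (Theorem \ref{thm_game}).
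\end{itemize}
For the non-separable case, we show that a Banach space is separable as soon as its unit ball is, for every $\epsilon>0$, a countable union of $\epsilon$-limited sets (Theorem \ref{thm_cover}).

\section{Notations and Definitions}
Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces, and $Y=\{0\}$ is allowed. We put $Z=X\times Y$ with the maximum norm and write $z=(x,y)$, $z'=(x',y')$. The closed unit balls of $X$ and $X^*$ are $B_X$ and $B_X^*$, and $\cco$ denotes the weak$^*$ closed convex hull. Continuity and upper semi-continuity (u.s.c.) of maps into $X^*$ always refer to the norm topology on the domain and the weak$^*$ topology on $X^*$. We fix $e\in X$ and $g\in X^*$ with
\[
\norm{e}=\norm{g}=\pr{g}{e}=1.
\]

We use mid-point continuity in the joint form of \cite[Definition 3.1]{source}, which originates in Gorno-Rivello \cite{gorno}.
\begin{definition}
A map $P:Z\rightrightarrows X$ is mid-point continuous if for any $z\in Z$ and $w\in P(z)$ there are $t\in[0,1)$ and open sets $V\ni tx+(1-t)w$ and $W\ni z$ such that $V\subseteq P(z')$ for all $z'\in W$. We denote by $\mathcal P$ the class of convex valued mid-point continuous maps satisfying $x\notin P(z)$ for all $z$. The subclass $\mathcal P_0$ consists of the non-satiated maps, that is, those with non-empty values.
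\end{definition}
Any map with open graph is mid-point continuous, with $t=0$. The normal cone operator of $P$ is
\[
N_P(z)=\{\xi\in X^*|\,\pr{\xi}{w-x}\leq 0~\text{for all}~w\in P(z)\}.
\]
A \emph{normalization} of $N_P$ is a map $F:Z\rightrightarrows X^*$ with non-empty convex weak$^*$ compact values such that $F(z)\subseteq N_P(z)\setminus\{0\}$ whenever $P(z)\neq\emptyset$. A \emph{principal operator} for $P$ is a u.s.c.\ normalization. In these terms, \cite[Proposition 4.4]{source} states that every $P\in\mathcal P$ has a principal operator.

\begin{definition}\label{def_rule}
Suppose $\mathcal Q$ is $\mathcal P$ or $\mathcal P_0$. A rule on $\mathcal Q$ is any assignment of a normalization $F_P$ to each $P\in\mathcal Q$. The value $F_P(z)$ is determined by a set $D\subseteq Z$ if $F_Q(z)=F_P(z)$ for every $Q\in\mathcal Q$ which agrees with $P$ on $D$. The rule is,
\begin{itemize}
\item[-] regular if every $F_P$ is a principal operator;
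\item[-] locally bounded if every $F_P$ is norm bounded near each point;
\item[-] pointwise if every $F_P(z)$ is determined by $\{z\}$;
\item[-] local if every $F_P(z)$ is determined by each neighbourhood of $z$;
\item[-] single-valued on rays if $F_P(z)$ is a singleton whenever $N_P(z)$ is a ray.
\end{itemize}
\end{definition}

\begin{remark}\label{rem_bounded}
Regular rules are locally bounded. In fact, suppose $z_n\to z$ and $\xi_n\in F_P(z_n)$. For any $u\in X$, the set $F_P(z)$ lies in some weak$^*$ open slab $\{\xi\,|\,|\pr{\xi}{u}|<R\}$, and so does $\xi_n$ for large $n$. Hence, $(\xi_n)$ is bounded by the Banach-Steinhaus theorem.
\end{remark}

\begin{example}\label{ex_half}
Let $\mathcal C$ be the space of norm bounded continuous maps $f:Z\to X^*$. For $f\in\mathcal C$, put
\[
P_f(z)=\{w\in X|\,\pr{f(z)}{w-x}<0\}.
\]
The graph of $P_f$ is open, so $P_f\in\mathcal P$, and $P_f\in\mathcal P_0$ if $f$ vanishes nowhere. Whenever $f(z)\neq0$, the cone $N_{P_f}(z)$ is the ray through $f(z)$. We write $P_\xi$ if $f$ is the constant $\xi$. If $f$ depends only on $y$, then $P_f$ is represented by the continuous objective function $-\pr{f(y)}{x}$.
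\end{example}

For $T:Z\rightrightarrows Z^*$ and $K\subseteq Z$, a solution of the variational inequality $VI(T,K)$ is a point $z\in K$ for which some $\zeta\in T(z)$ satisfies $\pr{\zeta}{z'-z}\geq0$ for all $z'\in K$.

\section{Limited Sets and Separability}
For $\epsilon>0$, we call $S\subseteq B_X$ \emph{$\epsilon$-limited} if every weak$^*$ null sequence $(h_n)$ in $B_X^*$ satisfies
\[
\limsup_n\,\sup_{u\in S}|\pr{h_n}{u}|\leq\epsilon .
\]
The case $\epsilon=0$ gives the usual limited sets \cite{bourgain}. The Josefson-Nissenzweig theorem \cite{josefson,nissenzweig} states that the dual of any infinite dimensional Banach space contains a weak$^*$ null sequence of unit vectors. In particular, its unit ball $B_X$ is not $\frac12$-limited.

We need a corresponding statement for countable covers. Its form is modelled on the description of subspaces of weakly compactly generated spaces in \cite{fabian}. The first step adapts the tree argument of Hagler-Johnson \cite{hagler}; see also \cite{behrends,haydon} for related averaging arguments.

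We say $(g_n)$ is a \emph{tail average} of $(f_n)$ if $g_n\in co\{f_i\,|\,i\geq n\}$ for all $n$. A tail average of a tail average is again a tail average. For a bounded real sequence, we put $\operatorname{osc}_n a_n=\limsup_n a_n-\liminf_n a_n$.

\begin{proposition}\label{average}
Suppose $S$ is $\epsilon$-limited. Then, any sequence $(f_n)$ in $B_X^*$ has a tail average $(g_n)$ such that $\operatorname{osc}_n\pr{g_n}{u}\leq3\epsilon$ for all $u\in S$.
\end{proposition}
\begin{proof}
Suppose no such tail average exists. We construct points $u_m\in S$, $m\geq0$, and infinite sets $A_s\subseteq\mathbb N$ indexed by the finite binary words $s$, starting with $A_\emptyset=\mathbb N$. Given $A_s$ for $|s|=m$, let $a_s(n)$ be the $n$th element of $A_s$. The sequence
\[
g_n=2^{-m}\sum_{|s|=m}f_{a_s(n)}
\]
is a tail average of $(f_n)$. Hence, $\operatorname{osc}_n\pr{g_n}{u_m}>3\epsilon$ for some $u_m\in S$. Choose infinite sets $J_0$ and $J_1$ along which $\pr{g_n}{u_m}$ tends to its lower and upper limit, respectively. By thinning them, we may assume that each $\pr{f_{a_s(n)}}{u_m}$ has a limit $\alpha_{si}$ along $J_i$. Put $A_{si}=a_s(J_i)\subseteq A_s$ for $i=0,1$. We have
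\begin{equation}\label{split}
2^{-m}\sum_{|s|=m}(\alpha_{s1}-\alpha_{s0})>3\epsilon .
\end{equation}

The sets $L_s=\bigcap_n\cco\{f_j\,|\,j\in A_s,\ j\geq n\}$ are non-empty, convex and weak$^*$ compact. Further, $L_{si}\subseteq L_s$, and for $|s|=m$ every element of $L_{si}$ takes the value $\alpha_{si}$ at $u_m$. There exist $h_s\in L_s$ with $h_s=\frac12(h_{s0}+h_{s1})$ for all $s$. Indeed, finitely many of these equations are solved by choosing points at a deep enough level and averaging, and $\prod_sL_s$ is compact. Define
\[
d_s=\tfrac12(h_{s1}-h_{s0}),\qquad r_m=2^{-m}\sum_{|s|=m}d_s\in B_X^*.
\]
For any $u\in X$, the numbers $q_m=2^{-m}\sum_{|s|=m}\pr{h_s}{u}^2$ lie in $[0,\norm{u}^2]$ and satisfy
\[
q_{m+1}-q_m=2^{-m}\sum_{|s|=m}\pr{d_s}{u}^2\geq\pr{r_m}{u}^2 .
\]
Thus, $\sum_m\pr{r_m}{u}^2<\infty$ and $(r_m)$ is weak$^*$ null. But (\ref{split}) gives $\pr{r_m}{u_m}>\frac32\epsilon$ for all $m$, which is impossible as $S$ is $\epsilon$-limited.
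\end{proof}

\begin{theorem}\label{thm_cover}
A Banach space $X$ is separable if and only if, for every $\epsilon>0$, the ball $B_X$ is a countable union of $\epsilon$-limited sets.
\end{theorem}
\begin{proof}
Any subset of $B_X$ contained in a ball of radius $\epsilon$ is $\epsilon$-limited. Hence, separable spaces have the required covers. Conversely, collect covers for $\epsilon=1,\frac12,\frac13,\dots$ into one sequence $(S_j)$, where $S_j$ is $\epsilon_j$-limited. Each $u\in B_X$ then lies in sets $S_j$ with arbitrarily small $\epsilon_j$.

\emph{Step 1. Every sequence $(f_n)$ in $B_X^*$ has a weak$^*$ convergent tail average.}
Put $g^0_n=f_n$. Let $(g^j_n)_n$ be a tail average of $(g^{j-1}_n)_n$ given by Proposition \ref{average} for $S_j$. Then, $g^n_n\in co\{g^j_i\,|\,i\geq n\}$ for $n\geq j$. Therefore, $(g_n^n)$ is a tail average of $(f_n)$ and $\operatorname{osc}_n\pr{g^n_n}{u}\leq3\epsilon_j$ whenever $u\in S_j$. This shows that $(g^n_n)$ converges at every $u\in B_X$.

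\emph{Step 2. Every sequence $(f_n)$ in $B_X^*$ has a weak$^*$ convergent subsequence.}
The linear span $E$ of the $f_n$ is norm separable. Hence, there are countable sets $D_j\subseteq S_j$ with
\begin{equation}\label{norming}
\sup_{v\in D_j}|\pr{\xi}{v}|=\sup_{v\in S_j}|\pr{\xi}{v}|\quad\text{for all}~\xi\in E.
\end{equation}
Passing to a subsequence, we assume that $(f_n)$ converges at each point of $\bigcup_jD_j$. Suppose $u\in B_X$, and suppose $\pr{f_n}{u}$ tends to $a$ along one subsequence and to $a'$ along another. By Step 1, these subsequences have tail averages $(g_n)$ and $(g'_n)$ with weak$^*$ limits $\gamma$ and $\gamma'$. These limits agree on $\bigcup_jD_j$, and
\[
h_n=\tfrac14(g_n-g'_n-\gamma+\gamma')
\]
is a weak$^*$ null sequence in $B_X^*$. If $u\in S_j$, then (\ref{norming}) yields
\[
|a-a'|=\lim_n|\pr{g_n-g_n'}{u}|\leq4\limsup_n\sup_{v\in D_j}|\pr{h_n}{v}|\leq4\epsilon_j .
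\]
Thus, $a=a'$ and $(f_n)$ is weak$^*$ convergent.

\emph{Step 3. The space $X$ is separable.}
We claim that any $\frac15$-limited set $S$ lies within distance $\frac12$ of a finite dimensional subspace. Otherwise, the Hahn-Banach theorem gives $u_n\in S$ and $f_n\in B_X^*$ with $\pr{f_n}{u_n}>\frac12$ and $\pr{f_n}{u_i}=0$ for $i<n$. By Step 2, a subsequence $(f_{n_k})$ has a weak$^*$ limit $f$, which vanishes at every $u_i$. The functionals $\frac12(f_{n_k}-f)\in B_X^*$ are weak$^*$ null and exceed $\frac14$ at $u_{n_k}$. This contradiction proves the claim.

Consequently, $B_X$ lies within distance $\frac12$ of a closed separable subspace. By the Riesz lemma, this subspace is $X$.
\end{proof}

\section{Normalization Rules for Normal Cone Operators}
In this section, we give the regular rules which match the lower bounds of Section \ref{sec_non}. They rely on the following facts, which are essentially contained in \cite[Section 4]{source}.

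\begin{proposition}\label{basic}
Suppose $P\in\mathcal P$. For any $z\in Z$ and $w\in P(z)$, there is $\rho>0$ such that
\begin{equation}\label{cone}
\pr{\xi}{x-w}\geq\rho\norm{\xi}\quad\text{whenever}~\norm{z'-z}<\rho~\text{and}~\xi\in N_P(z').
\end{equation}
Further, $N_P$ has a norm-weak$^*$ closed graph and $N_P(z)\neq\{0\}$ for all $z$.
\end{proposition}
\begin{proof}
Choose $t\in[0,1)$ and $\rho>0$ such that $w_t=tx+(1-t)w$ satisfies $w_t+2\rho B_X\subseteq P(z')$ whenever $\norm{z'-z}<\rho$. For such $z'$ and $\xi\in N_P(z')$, we have $\pr{\xi}{x'-w_t}\geq2\rho\norm{\xi}$. Hence,
\[
(1-t)\pr{\xi}{x-w}=\pr{\xi}{x-w_t}\geq\rho\norm{\xi},
\]
which gives (\ref{cone}). If a net $(z_\beta,\xi_\beta)$ in the graph of $N_P$ converges to $(z,\xi)$, then for each $w\in P(z)$ we eventually have $\pr{\xi_\beta}{w-x}\leq0$ by (\ref{cone}). Thus, $\xi\in N_P(z)$.

If $P(z)=\emptyset$, then $N_P(z)=X^*$. Otherwise, $P(z)$ is a convex set with interior points which does not contain $x$, and a non-zero functional separates it from $x$.
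\end{proof}

Part (a) of the next result is the classical formula (\ref{classical}). In part (b), we replace the dual norm by the usual norm which metrizes the weak$^*$ topology on bounded sets.

\begin{proposition}\label{pointwise_rule}
The formula
\begin{equation}\label{formula}
F_P(z)=\cco\{\xi\in N_P(z)\,|\,p(\xi)=1\}
\end{equation}
defines a regular pointwise rule, single-valued on rays,
\begin{itemize}
\item[(a)] on $\mathcal P$, if $X$ is finite dimensional and $p$ is the dual norm;
\item[(b)] on $\mathcal P_0$, if $X$ is separable and $p(\xi)=\sum_{j\geq1}2^{-j}|\pr{\xi}{e_j}|$ with $(e_j)$ dense in $B_X$.
\end{itemize}
\end{proposition}
\begin{proof}
In both cases $p$ is a norm with $p\leq\norm{\cdot}$. Hence, $G(z)=\{\xi\in N_P(z)\,|\,p(\xi)=1\}$ is non-empty, depends only on $z$ and $P(z)$, and is a singleton if $N_P(z)$ is a ray. If $w\in P(z)$, then (\ref{cone}) gives $\pr{\xi}{x-w}\geq\rho$ on $G(z)$, and therefore on $F_P(z)$. Thus, $F_P(z)\subseteq N_P(z)\setminus\{0\}$ whenever $P(z)\neq\emptyset$.

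We claim that near any given $z$ one has $G(z')=N_P(z')\cap\Sigma$ for a fixed weak$^*$ compact set $\Sigma$. In case (a), take $\Sigma=S_X^*$. In case (b), choose $w\in P(z)$ and $\rho$ as in (\ref{cone}), and put
\[
v=(x-w)/\rho,\qquad\Sigma=\{\xi\,|\,\pr{\xi}{v}\geq\norm{\xi},\ p(\xi)=1\}.
\]
Choose $j$ such that $\norm{v}e_j$ is within distance $\frac12$ of $v$. Any $\xi\in\Sigma$ satisfies
\[
\tfrac12\norm{\xi}\leq\norm{v}\pr{\xi}{e_j}\leq2^j\norm{v}.
\]
So $\Sigma$ is bounded. It is also weak$^*$ closed, since the dual norm is weak$^*$ lower semi-continuous and $p$ is weak$^*$ continuous on bounded sets. This proves the claim.

Near $z$, the map $G$ has a closed graph and takes its values in $\Sigma$, so it is u.s.c. The closed convex hull of a u.s.c.\ map into a locally convex space is u.s.c.\ if it is compact valued \cite[Theorem 17.35]{aliprantis}. This applies to $F_P$, whose values are bounded and weak$^*$ closed.
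\end{proof}

In an arbitrary Banach space, one can still avoid the partition of unity by using nearby profiles. We employ the familiar regularization of a densely defined map (see, for example, \cite{borwein}).

\begin{proposition}\label{dense_rule}
Suppose $D$ is dense in $Z$. For $P\in\mathcal P$ and $r>0$, put
\[
H_r(z)=\cco\bigcup_{z'\in D,\ \norm{z'-z}<r}\big(N_P(z')\cap S_X^*\big),\qquad F_P(z)=\bigcap_{r>0}H_r(z).
\]
Then, $P\mapsto F_P$ is a regular local rule on $\mathcal P$. Moreover, $F_P(z)$ is determined by $D\cap W$ for every neighbourhood $W$ of $z$.
\end{proposition}
\begin{proof}
The sets $H_r(z)$ are nested, non-empty, convex and weak$^*$ compact. Hence, $F_P(z)$ is non-empty, convex and weak$^*$ compact. For $w\in P(z)$, (\ref{cone}) gives $\pr{\xi}{x-w}\geq\rho$ on $H_\rho(z)$. Thus, $F_P$ is a normalization of $N_P$.

Suppose a weak$^*$ open set $O$ contains $F_P(z)$. By compactness, $H_r(z)\subseteq O$ for some $r$. Then, $F_P(z')\subseteq H_r(z)\subseteq O$ whenever $\norm{z'-z}<r$, so $F_P$ is u.s.c. The last assertion holds because only small $r$ matter in the intersection.
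\end{proof}

\section{Non-existence Results}\label{sec_non}
\subsection{Games whose Variational Inequality has no Solution}
For a given rule and $\xi\neq0$, we write $\Phi(z,\xi)=F_{P_\xi}(z)$. This is a compact set of positive multiples of $\xi$. We say that the rule has \emph{property} (H) if it is local and
\begin{equation}\label{H}
F_{P_f}(z)=\Phi(z,f(z))\quad\text{for all $z\in Z$ and all nowhere vanishing $f\in\mathcal C$}.
\end{equation}

\begin{proposition}\label{propH}
A rule on $\mathcal P$ or $\mathcal P_0$ has property \textup{(H)} if it is pointwise, or if it is regular, local and single-valued on rays.
\end{proposition}
\begin{proof}
The first case follows from the definitions. In the second case, fix $f$ and $z$. Let $\chi:(0,\infty)\to[0,1]$ be continuous, equal to $1$ on a sequence of open intervals approaching $0$, and equal to $0$ on another such sequence. Put $\tilde f(z)=f(z)$ and
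\[
\tilde f(z')=f\big(z+\chi(\norm{z'-z})(z'-z)\big)\quad\text{for}~z'\neq z.
\]
Then, $\tilde f\in\mathcal C$ vanishes nowhere. The maps $F_{P_{\tilde f}}$, $F_{P_f}$ and $\Phi(\cdot,f(z))$ are single-valued and u.s.c., hence continuous. By locality, the first agrees with the second on an open set having $z$ in its closure, and with the third on another such set. Therefore, all three agree at $z$.
\end{proof}

We consider rules on a class $\mathcal Q$ in the following two situations:
\begin{itemize}
\item[(I)] $X$ is infinite dimensional and $\mathcal Q=\mathcal P$;
\item[(II)] $X$ is non-separable and $\mathcal Q=\mathcal P_0$.
\end{itemize}
The next result produces a jump of arbitrarily large ratio in both of them.

\begin{proposition}\label{jump}
In case \textup{(I)} or \textup{(II)}, consider a locally bounded rule on $\mathcal Q$ with property \textup{(H)}. Suppose $\theta>0$ and $\tau:Z\to\mathbb R$ is continuous with $\tau(0)=0$. Then, there are $\delta,r>0$ and a bounded continuous path $\varphi:\mathbb R\to X^*$ with $\pr{\varphi(s)}{e}\geq\frac12$ for all $s$, such that $P=P_{\varphi\circ\tau}$ satisfies
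\begin{align}
\pr{\xi}{e}\geq\delta\quad&\text{if}~\xi\in F_P(0),\label{jump1}\\
0<\pr{\xi}{e}<\theta\delta\quad&\text{if}~\xi\in F_P(z),~\norm{z}<r~\text{and}~\tau(z)>0.\label{jump2}
\end{align}
\end{proposition}
\begin{proof}
In case (I), put $\epsilon=\frac12$, so that $B_X$ is not $\epsilon$-limited. In case (II), use Theorem \ref{thm_cover} to fix $\epsilon\in(0,1]$ such that $B_X$ is not a countable union of $\epsilon$-limited sets. Put $c=\epsilon^2/32$ and $Z_k=\{z\,|\,\norm{z}<1/k,\ \tau(z)>0\}$. Let $S_k$ be the set of all $u\in B_X$ for which
\begin{equation}\label{Sk}
\Phi(z,\xi)\subseteq kB_X^*\quad\text{whenever}~z\in Z_k~\text{and}~|\pr{\xi}{u}|\geq c\norm{\xi}>0 .
\end{equation}

\emph{Step 1. Some $S_k$ is not $\epsilon$-limited.}
It suffices to show that $B_X=S_k$ for some $k$ in case (I), and that $B_X=\bigcup_kS_k$ in case (II). Suppose this fails. Then, for each $k$ there are $z_k\in Z_k$ and $\xi_k\neq0$ with
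\begin{equation}\label{large}
\Phi(z_k,\xi_k)\not\subseteq kB_X^*.
\end{equation}
In case (I), put $C=\emptyset$. In case (II), we can also require $|\pr{\xi_k}{u}|\geq c\norm{\xi_k}$ for one fixed $u$. Keeping infinitely many indices $k$ and replacing $u$ by $-u$ if necessary, we have $\pr{\xi_k}{u}\geq c\norm{\xi_k}$. We then put $C=\{b-u\,|\,\norm{b}<c\}$. In both cases $C$ is open and convex, and each $\xi_k$ is negative on $C$.

Since $0<\tau(z_k)\to0$, after a further thinning of the indices there are pairwise disjoint open intervals $I_k\ni\tau(z_k)$. Define
\[
Q(z)=\begin{cases}
P_{\xi_k}(z),&\text{if}~\tau(z)\in I_k,\\
x+C,&\text{if $\tau(z)$ lies in no $I_k$}.
\end{cases}
\]
The graph of $Q$ is the union of the open sets $\{(z,w)\,|\,w-x\in C\}$ and $\{(z,w)\,|\,\tau(z)\in I_k,\ \pr{\xi_k}{w-x}<0\}$. Its values are convex and do not contain $x$, and they are non-empty in case (II). Hence, $Q\in\mathcal Q$. Locality gives $F_Q(z_k)=\Phi(z_k,\xi_k)$. As $z_k\to0$, (\ref{large}) contradicts the local boundedness of $F_Q$.

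\emph{Step 2. Construction of the path.}
Fix $k$ such that $S_k$ is not $\epsilon$-limited. Put $r=1/k$ and $\delta=\min\{\pr{\xi}{e}\,|\,\xi\in\Phi(0,g)\}>0$, and choose
\[
M>\max\Big\{\frac1c,\frac{k}{2c\theta\delta}\Big\}.
\]
There are a weak$^*$ null sequence $(h_n)$ in $B_X^*$ and $u_n\in S_k$ with $|\pr{h_n}{u_n}|>\epsilon$. Passing to a subsequence, we may assume that
\[
|\pr{h_n}{e}|\leq\frac1{2M}\quad\text{and}\quad|\pr{h_{n+1}}{u_n}|\leq\frac{\epsilon^2}{8}\quad\text{for all}~n.
\]
Define $h(s)=0$ for $s\leq0$, $h(1/n)=h_n$ and $h(s)=h_1$ for $s\geq1$, and let $h$ be affine on each $[\frac1{n+1},\frac1n]$. Then, $h:\mathbb R\to B_X^*$ is continuous.

For $s>0$, write $h(s)=\lambda h_n+(1-\lambda)h_{n+1}$ with $\lambda\in[0,1]$. We have
\begin{align*}
|\pr{h(s)}{u_n}|&\geq\tfrac14\epsilon^2-\tfrac18\epsilon^2=4c&&\text{if}~\lambda\geq\epsilon/4,\\
|\pr{h(s)}{u_{n+1}}|&\geq\tfrac34\epsilon-\tfrac14\epsilon\geq4c&&\text{if}~\lambda<\epsilon/4.
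\end{align*}
Put $\varphi=g+Mh$, so that $\frac12\leq\pr{\varphi(s)}{e}\leq\frac32$ for all $s$. For each $s>0$, some $u\in S_k$ satisfies
\begin{equation}\label{path}
|\pr{\varphi(s)}{u}|\geq4cM-1\geq3cM\geq c(1+M)\geq c\norm{\varphi(s)}.
\end{equation}
In particular, $\norm{\varphi(s)}\geq3cM$ for $s>0$.

\emph{Step 3. The jump.}
By (\ref{H}), we have $F_P(z)=\Phi(z,\varphi(\tau(z)))$ for all $z$. At $z=0$ this gives (\ref{jump1}). If $z\in Z_k$, then $F_P(z)\subseteq kB_X^*$ by (\ref{Sk}) and (\ref{path}). Hence, any $\xi\in F_P(z)$ equals $\mu\varphi(\tau(z))$ with $0<\mu\leq k/(3cM)$. It follows that $0<\pr{\xi}{e}\leq k/(2cM)<\theta\delta$, which is (\ref{jump2}).
\end{proof}

In a game with a shared convex constraint set $K$, each player may deviate as long as the profile stays in $K$ \cite{rosen}. Its variational reformulation is the variational inequality on $K$ for the product of the players' operators \cite{ausseldutta,shivani1}. Here the relative scale of these operators affects the solution set, and the above jump makes this set empty.

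\begin{theorem}\label{thm_game}
Suppose $Y=\mathbb R$. In case \textup{(I)} or \textup{(II)}, let the first player use any locally bounded pointwise rule on $\mathcal Q$. Let the second player maximize $u_2(x,y)=-y$ and use any principal operator $G$, for instance $G\equiv\{1\}$. Then, there are a triangle $K\subset X\times\mathbb R$ and a continuous objective function $u_1$, linear in $x$ and with preference map $P\in\mathcal P_0$, such that,
\begin{itemize}
\item[(a)] the equilibria of the game with shared constraint set $K$ form a side of $K$;
\item[(b)] $VI(F_P\times G,K)$ has no solution.
\end{itemize}
\end{theorem}
\begin{proof}
The map $G$ is u.s.c.\ with compact values in $(0,\infty)$. Hence, there are $0<\alpha\leq\beta$ and a neighbourhood $W$ of $0$ with $G(z)\subseteq[\alpha,\beta]$ on $W$. Apply Propositions \ref{propH} and \ref{jump} with $\tau(x,y)=y$ and $\theta=\alpha/(2\beta)$. Put $\kappa=2\beta/\delta$ and
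\[
u_1(x,y)=-\pr{\varphi(y)}{x},\qquad K=\{(-se,y)\,|\,0\leq y\leq a,\ 0\leq s\leq\kappa y\},
\]
where $a>0$ is so small that $K\subseteq W\cap\{z\,|\,\norm{z}<r\}$.

On $K$, the function $u_1$ is strictly increasing in $s$ and $u_2$ is strictly decreasing in $y$. Therefore, the equilibria are exactly the points with $s=\kappa y$. This proves (a).

Suppose $z=(-se,y)\in K$, $\xi\in F_P(z)$ and $\eta\in G(z)$. If $y>0$, we test with $0\in K$. By (\ref{jump2}),
\[
\pr{(\xi,\eta)}{0-z}=s\pr{\xi}{e}-\eta y<\kappa y\theta\delta-\alpha y=0.
\]
If $y=0$, then $z=0$ and we test with $z'=(-\kappa ae,a)\in K$. By (\ref{jump1}),
\[
\pr{(\xi,\eta)}{z'-z}=-\kappa a\pr{\xi}{e}+\eta a\leq-2\beta a+\beta a<0.
\]
Hence, no point of $K$ solves the variational inequality.
\end{proof}

\begin{remark}
By Proposition \ref{basic}, $\cco(N_P(z)\cap S_X^*)$ is a locally bounded pointwise rule on $\mathcal P$, and it equals (\ref{classical}) when $N_P(z)$ is a ray. Thus, Theorem \ref{thm_game} applies to the classical formula in every infinite dimensional space. With principal operators for both players, the variational inequality on the same triangle is solvable by Kakutani's theorem.
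\end{remark}

\subsection{Characterization of Strategy Spaces}
We now combine the lower bounds with the rules of the previous section. In both theorems, $Y$ is an arbitrary fixed Banach space. We begin with non-satiated preferences.

\begin{theorem}\label{thm_separable}
The following are equivalent:
\begin{itemize}
\item[(a)] $X$ is separable;
\item[(b)] there is a regular pointwise rule on $\mathcal P_0$;
\item[(c)] there is a regular local rule on $\mathcal P_0$ which is single-valued on rays.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{pointwise_rule}, (a) implies (b) and (c). A rule as in (b) or (c) is locally bounded by Remark \ref{rem_bounded} and has property (H) by Proposition \ref{propH}. If $X$ is non-separable, we apply Proposition \ref{jump} with $\tau(z)=\norm{z}$ and $\theta=\frac12$. The weak$^*$ open set $\{\xi\,|\,\pr{\xi}{e}>\delta/2\}$ contains $F_P(0)$ and misses $F_P(z)$ whenever $0<\norm{z}<r$. This contradicts the upper semi-continuity of $F_P$.
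\end{proof}

When satiation is allowed, the lower bound extends to rules which inspect $P$ on any nowhere dense set.

\begin{theorem}\label{thm_finite}
The following are equivalent:
\begin{itemize}
\item[(a)] $X$ is finite dimensional;
\item[(b)] there is a regular pointwise rule on $\mathcal P$;
\item[(c)] there is a regular local rule on $\mathcal P$ which is single-valued on rays;
\item[(d)] there is a regular rule on $\mathcal P$ for which each $F_P(z)$ is determined by some nowhere dense subset of $Z$, possibly depending on $P$ and $z$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{pointwise_rule}, (a) implies (b) and (c). Since singletons are nowhere dense, (b) implies (d). The proof of Theorem \ref{thm_separable}, with case (I) in place of case (II), shows that (c) implies (a).

It remains to exclude (d) when $X$ is infinite dimensional. Given such a rule, write $F_f=F_{P_f}$ for $f\in\mathcal C$. Fix a nowhere dense set $D(f,z)$ which determines $F_f(z)$. Passing to its closure, we assume it is closed.

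We claim that there are $f\in\mathcal C$, an open ball $U$ on which $f$ vanishes and $k\in\mathbb N$ such that
\begin{equation}\label{uniform}
F_{f+\psi}(z)\subseteq kB_X^*\quad\text{for all $z\in U$ and all $\psi\in\mathcal C$ vanishing outside $U$}.
\end{equation}
Suppose not. Starting from $f_0=0$, we construct open balls $U_k$, points $z_k\in U_k$ and maps $f_k=f_{k-1}+\psi_k$, where $\psi_k\in\mathcal C$ vanishes outside $U_k$. At stage $k$, choose
\[
U_k\subseteq\Big\{z\,\Big|\,\frac1{k+1}<\norm{z}<\frac1k\Big\}\setminus\bigcup_{1\leq j<k}D(f_j,z_j).
\]
The map $f_{k-1}$ vanishes on $U_k$. As (\ref{uniform}) fails, there are $\psi_k$ and $z_k$ with $F_{f_k}(z_k)\not\subseteq kB_X^*$. Multiplying $\psi_k$ by a positive number does not change $P_{f_k}$, so we may assume $\sup_z\norm{\psi_k(z)}\leq2^{-k}$. Then, $f_\infty=\sum_k\psi_k$ belongs to $\mathcal C$ and agrees with $f_k$ on $D(f_k,z_k)$. Hence, $F_{f_\infty}(z_k)=F_{f_k}(z_k)$ for all $k$. Since $z_k\to0$, this contradicts Remark \ref{rem_bounded} and proves the claim.

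Fix $f$, $U$ and $k$ satisfying (\ref{uniform}), and let $\bar z$ be the centre of $U$. Choose a continuous function $\chi:Z\to[0,1]$ which vanishes outside $U$ and equals $1$ on an open neighbourhood $U'$ of $\bar z$. Put
\[
\bar f=f+\chi g,\qquad\delta=\min\{\pr{\xi}{e}\,|\,\xi\in F_{\bar f}(\bar z)\}.
\]
As $\bar f(\bar z)=g$, we have $\delta>0$. Fix $M>1+2k/\delta$.

Since $D(\bar f,\bar z)$ is nowhere dense, there are pairwise disjoint open balls $V_n\subseteq U'\setminus D(\bar f,\bar z)$ whose centres $\bar z_n$ tend to $\bar z$. Choose continuous functions $\chi_n:Z\to[0,1]$ vanishing outside $V_n$ with $\chi_n(\bar z_n)=1$. By the Josefson-Nissenzweig theorem, there is a weak$^*$ null sequence $(h_n)$ in $S_X^*$. Define
\[
\psi=\chi g+M\sum_n\chi_nh_n .
\]
For each $u\in X$, the series $\sum_n\chi_n\pr{h_n}{u}$ converges uniformly, because the $V_n$ are disjoint and $\pr{h_n}{u}\to0$. Hence, $\psi\in\mathcal C$, and $\psi$ vanishes outside $U$. The maps $f+\psi$ and $\bar f$ agree on $D(\bar f,\bar z)$, so
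\[
F_{f+\psi}(\bar z)=F_{\bar f}(\bar z)\subseteq\{\xi\,|\,\pr{\xi}{e}>\delta/2\}.
\]
On the other hand, any $\xi_n\in F_{f+\psi}(\bar z_n)$ equals $\mu_n(g+Mh_n)$, where $0<\mu_n\leq k/(M-1)$ by (\ref{uniform}). Therefore,
\[
\limsup_n\pr{\xi_n}{e}\leq\frac{k}{M-1}<\frac\delta2 .
\]
This contradicts the upper semi-continuity of $F_{f+\psi}$ at $\bar z$.
\end{proof}

\begin{remark}
Where $P(z)\neq\emptyset$, the operator in \cite[Proposition 4.4]{source} is a convex combination of hyperplane sections of $N_P(z)$. Hence, it is single-valued on rays. By Theorem \ref{thm_finite}, no choice of the covers and partitions of unity makes this construction local on $\mathcal P$ if $X$ is infinite dimensional. By Theorem \ref{thm_separable}, the same is true on $\mathcal P_0$ if $X$ is non-separable. In these cases a regular rule can be local, as in Proposition \ref{dense_rule}, or single-valued on rays, as in \cite{source}, but not both.
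\end{remark}

\end{document}
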